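# Time Reversal of Random Liouvillians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lindblad operator with a unique, full-rank steady state has a time reversal, which generates its stationary jump record played backwards. We ask whether a random Liouvillian, with a GUE Hamiltonian and $r$ traceless complex Ginibre jump operators, can be told apart from its reversal. We prove that, in every dimension $N\ge2$, reversal preserves Lebesgue measure on Hamiltonians and jump operators. This gives the exact likelihood ratio of the two directions of time. For fixed $r\ge2$ and $N\to\infty$, they are indistinguishable when the effective dissipation strength satisfies $g_{\rm eff}\ll N^{-1/4}$ and perfectly distinguishable when $g_{\rm eff}\gg N^{-1/4}$, with an explicit error-function crossover. For $r=1$ they remain indistinguishable at least up to $N^{-1/5-a}$, for any $a>0$. In discrete time, the reversal of a Haar-random channel with at least two Kraus operators is exactly Haar distributed.

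## 1. Introduction

Random Lindblad operators model open quantum systems about which little is known beyond Markovianity. Their spectra and gaps were studied in [1–3], and [4] is a recent review. Sá, Ribeiro and Prosen [5] combined a Gaussian Hamiltonian with finitely many non-Hermitian jump operators, which produces a non-trivial random steady state. For the spread of the decay rates they found numerically a perturbative (P), a crossover (C) and a dissipative (D) regime, separated at $g_{\rm eff}\sim N^{-1/4}$ and $g_{\rm eff}\sim1$.

The steady state also determines how the dynamics looks backwards in time [6,7]. For Hermitian jump operators, reversal only changes the sign of the Hamiltonian. In the ensemble of [5] it is a nonlinear transformation involving the solution of $N^2$ linear equations. Is this ensemble biased towards one direction of time? That is, if we are handed a random Liouvillian or its reversal, can we tell which?

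This question concerns the ensemble, and so differs from detailed balance, which was imposed on individual random generators in [8]. The closest result we know is classical. Sabot showed that a Markov chain with Dirichlet transition probabilities of zero divergence reverses into a Dirichlet chain [9,10]. On the quantum side, Leontica and Green [11] found that matrix product states made of independent Haar isometries are *not* reflection symmetric. We know of no earlier work on the law of the reversal of a random Liouvillian or channel with respect to its own steady state.

The aim of this paper is to prove a quantum counterpart of Sabot's lemma and use it to locate the onset of the arrow of time. For $r\ge2$, the onset falls on the P–C boundary of [5].

Section 2 defines the ensemble and its reversal. Section 3 gives the results at finite $N$, Section 4 the scaling regimes, and Section 5 our conclusions. The derivations are in the appendices.

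## 2. Random Liouvillians and their reversals

Let $N\ge2$. Let $\Omega$ be the vector space of tuples $\omega=(H,W_1,\dots,W_r)$ of $N\times N$ matrices, with $H$ Hermitian and the $W_\ell$ complex and traceless. Put
$$\Gamma=\sum_\ell W_\ell^\dagger W_\ell,\qquad \Phi(x)=\sum_\ell W_\ell xW_\ell^\dagger,\qquad Q=-\frac i\gamma H-\frac12\Gamma .$$
With $\mathcal D=\Phi-\frac12\{\Gamma,\cdot\}$, the Liouvillian is
$$\mathcal L(x)=-\frac i\gamma[H,x]+\mathcal D(x)=Qx+xQ^\dagger+\Phi(x).\tag{1}$$
We draw $\omega$ from the law $\mathbb P$ with density proportional to
$$\exp\Big(-\frac N2\operatorname{Tr}H^2-N\operatorname{Tr}\Gamma\Big).\tag{2}$$
Up to the unit of time, this is the complex ($\beta=2$) ensemble of [5], with $\gamma=g_{\rm eff}^2/\sqrt r$.

Let $\Omega_0$ be the set where $\ker\mathcal L$ is spanned by a positive definite matrix $\rho$. It has full measure (Appendix A). On $\Omega_0$ the reversal is
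$$\hat W_\ell=\rho^{1/2}W_\ell^\dagger\rho^{-1/2},\qquad \hat Q=\rho^{1/2}Q^\dagger\rho^{-1/2}.\tag{3}$$
Then $\hat\Gamma=\rho^{-1/2}\Phi(\rho)\rho^{-1/2}$, and stationarity reads $\hat Q+\hat Q^\dagger+\hat\Gamma=0$. Hence (3) defines a Hamiltonian $\hat H$ and a point $\Theta\omega=(\hat H,\hat W)$. Its Liouvillian is $\hat{\mathcal L}=\mathcal J\mathcal L^\dagger\mathcal J^{-1}$, where $\mathcal J(x)=\rho^{1/2}x\rho^{1/2}$. In particular, it has the same steady state, and $\Theta$ is an involution of $\Omega_0$.

To interpret (3), consider a stationary record of jumps $\ell_1,\dots,\ell_n$ separated by waiting times $t_0,\dots,t_n$. Its density is $\operatorname{Tr}M\rho M^\dagger$, with $M=e^{t_nQ}W_{\ell_n}\cdots W_{\ell_1}e^{t_0Q}$. Under $\Theta\omega$, the reversed record corresponds to $\rho^{1/2}M^\dagger\rho^{-1/2}$ and has the same density.

Let $\hat{\mathbb P}$ be the law of $\Theta\omega$, and let $d_N$ be its total variation distance from $\mathbb P$. With equal priors, the best guess of the direction of time from $\omega$ succeeds with probability $(1+d_N)/2$. No test based on a jump record, however long, does better.

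## 3. Exact properties

**Theorem 1.** *For all $N\ge2$, $r\ge1$ and $\gamma>0$, the map $\Theta$ preserves Lebesgue measure on $\Omega$.*

The proof treats trace preservation as a gauge condition for similarity transformations. The forward and backward dynamics correspond to two gauges, whose Faddeev–Popov determinants agree.

Since $\hat Q$ is similar to $Q^\dagger$, both $\operatorname{Tr}\Gamma=-2\operatorname{Re}\operatorname{Tr}Q$ and $\operatorname{Re}\operatorname{Tr}Q^2=\frac14\operatorname{Tr}\Gamma^2-\gamma^{-2}\operatorname{Tr}H^2$ are invariant under $\Theta$. Evaluating (2) at $\Theta\omega$ therefore gives the following.

**Corollary 2.** *We have $d\hat{\mathbb P}/d\mathbb P=e^{-\Xi}$, where*
$$\Xi=sY,\qquad s=\frac{N\gamma^2}{8},\qquad Y=\operatorname{Tr}\hat\Gamma^2-\operatorname{Tr}\Gamma^2 .\tag{4}$$
*Consequently $d_N=\mathbb E(1-e^{-\Xi})_+$. Moreover, for bounded measurable $f$ and $t>0$,*
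$$\mathbb Ef(-\Xi)=\mathbb E\big[f(\Xi)e^{-\Xi}\big],\qquad \mathbb P(\Xi\le-t)\le e^{-t}.\tag{5}$$

The bias thus comes entirely from the Gaussian weight of $H$. Replacing $\operatorname{Tr}H^2$ in (2) by $\gamma^2\sum_j(\operatorname{Im}q_j)^2$, where the $q_j$ are the eigenvalues of $Q$, gives an ensemble that is exactly invariant under reversal. It is normalisable because the new term is at least $(\operatorname{Tr}H^2-\gamma^2\operatorname{Tr}\Gamma^2/4)_+$.

In discrete time the standard ensemble is already invariant.

**Theorem 3.** *Let $N,r\ge2$, and let $K_1,\dots,K_r$ be the blocks of a Haar isometry $\mathbb C^N\to\mathbb C^{rN}$. Almost surely the channel $x\mapsto\sum_\ell K_\ell xK_\ell^\dagger$ has a unique fixed state $\rho$, of full rank. The tuple $(\rho^{1/2}K_\ell^\dagger\rho^{-1/2})_\ell$ has the same law as $(K_\ell)_\ell$.*

In particular, the infinite translation-invariant matrix product state generated by one Haar isometry is reflection symmetric in law, in contrast with the states of [11].

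## 4. Scaling regimes

We now fix $r$ and let $N\to\infty$, with $g_{\rm eff}$ depending on $N$. Set
$$v=4r(r-1),\qquad u=s\sqrt v=\tfrac14\sqrt{1-1/r}\;Ng_{\rm eff}^4 .$$

**Theorem 4.** *Let $r\ge2$.*

*(i) Regime P and its boundary. If $u\to u_*\in[0,\infty)$, then $\Xi$ converges in law to a Gaussian of mean $u_*^2/2$ and variance $u_*^2$, and*
$$d_N\to\operatorname{erf}\big(u_*/\sqrt8\big).$$

*(ii) Beyond regime P. If $u\to\infty$, then $d_N\to1$. More precisely,*
$$\lim_{\theta\downarrow0}\limsup_{N\to\infty}\mathbb P\big(\Xi\le\theta N^2\min(g_{\rm eff}^8,g_{\rm eff}^4)\big)=0 .$$

*(iii) Regime C. If $u\to\infty$ and $g_{\rm eff}\le N^{-a}$ for some $a>0$, then $\Xi/(N^2g_{\rm eff}^8)\to(1-1/r)/32$ in probability.*

*(iv) Regime D. If $g_{\rm eff}\to g_*\in(0,\infty]$, then $\Xi/(N^2g_{\rm eff}^4)$ converges in probability to a constant in $(0,\infty)$ that depends only on $r$ and $g_*$.*

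The threshold arises as follows. At weak dissipation $\rho$ is nearly scalar, so $\hat\Gamma$ is close to $\Gamma'=\sum_\ell W_\ell W_\ell^\dagger$. The fluctuations of $Y$ are then those of
$$Y_0=\operatorname{Tr}\Gamma'^2-\operatorname{Tr}\Gamma^2,$$
which are of order one. They become visible in (4) when $N\gamma^2\sim1$. The centring of $Y$ is fixed by Theorem 1, so no perturbative computation of it is needed.

For one channel, $Y_0$ vanishes identically and the onset is delayed.

**Theorem 5.** *If $r=1$ and $g_{\rm eff}\le N^{-1/5-a}$ for some $a>0$, then $d_N\to0$.*

The anomalies of $r=1$ found in [5] occur at strong dissipation. This one appears while $g_{\rm eff}$ still tends to zero.

## 5. Conclusions

Time reversal preserves volume in the space of Liouvillians, although it depends nonlinearly on the steady state. For the complex Gaussian ensemble with fixed $r\ge2$, the direction of time becomes detectable at $g_{\rm eff}\sim N^{-1/4}$. The log-likelihood ratio grows as $N^2g_{\rm eff}^8$ in the range of Theorem 4(iii), and as $N^2g_{\rm eff}^4$ in regime D.

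We have not proved that the exponent $1/5$ for $r=1$ is optimal. Nor do we treat the real ensemble of [5], or derive the numerically observed spectral boundaries from ours.

## Appendices

Appendix A proves Theorems 1 and 3, and Appendix B collects estimates on the steady state. Appendix C proves Theorem 4(i), (iii) and Theorem 5. Appendix D proves Theorem 4(ii), (iv).

We write $\tau=N^{-1}\operatorname{Tr}$, $x^\circ=x-\tau(x)$ and $|x|_p=\tau(|x|^p)^{1/p}$, and $\|x\|$ is the operator norm. We normalise $\tau(\rho)=1$. An event is *overwhelming* if its complement has probability $O(N^{-D})$ for every $D$. The notation $\xi\prec\zeta$ means that $|\xi|\le N^\delta\zeta$ is overwhelming for each $\delta>0$. Constants may depend on $r$.

## Appendix A. Invariance of the measure

The set $\Omega_0$ is defined by two conditions: $\mathcal L$ is invertible on traceless Hermitian matrices, and $\det\rho\neq0$. After clearing denominators, each says that a polynomial does not vanish. Both hold if $W_1$ is Hermitian with simple spectrum, $H$ has no zero entry in the eigenbasis of $W_1$, and the other jumps vanish. Indeed, $\ker\mathcal L$ is then the commutant of $H$ and $W_1$, which is trivial. So $\Omega_0$ is open and has full measure.

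**Proof of Theorem 1.** We use the Faddeev–Popov method [12], with the gauge freedom familiar from continuous matrix product states [13].

Let $\mathcal T$ be the space of tuples $A=(Q,W)$, with $Q$ arbitrary and the $W_\ell$ traceless. Lebesgue measure on $\mathcal T$ is invariant under conjugation by $G=SL_N(\mathbb C)$ and under $A\mapsto A^\dagger$. The coordinates
$$H=i\gamma(Q-Q^\dagger)/2,\qquad W,\qquad\kappa=Q+Q^\dagger+\Gamma$$
have constant Jacobian. For $\omega\in\Omega_0$ and $\lambda\in\mathbb R$, put $A_{\omega,\lambda}=(Q+\lambda,W)$. These points form an open part of the slice $\kappa^\circ=0$. For $T\in G$,
$$\kappa(TA_{\omega,\lambda}T^{-1})=2\lambda+(T^\dagger)^{-1}\mathcal L^\dagger(T^\dagger T)\,T^{-1}.\tag{A.1}$$

If (A.1) is scalar, then $\mathcal L^\dagger(T^\dagger T)=cT^\dagger T$. Pairing with $\rho$ gives $c=0$, so $T^\dagger T$ is scalar and $T\in SU(N)$. The orbit of $A_{\omega,\lambda}$ therefore meets the slice in a single $SU(N)$-orbit.

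For $T=e^\xi$ with $\xi$ traceless Hermitian, (A.1) gives $\kappa^\circ=2(\mathcal L^\dagger\xi)^\circ+O(\xi^2)$. The Jacobian transverse to the slice is thus a constant times
$$D(\omega)=\big|\text{product of the non-zero eigenvalues of }\mathcal L\big|>0 .$$
By $G$-invariance it suffices to compute the Jacobian at $T=1$. Hence, on the union $\mathcal T_0$ of these orbits, for every $F\ge0$,
$$\int_{\mathcal T_0}F\,dA=c\int D(\omega)\bar F(\omega,\lambda)\,d\omega\,d\lambda,\qquad \bar F(\omega,\lambda)=\int_GF(TA_{\omega,\lambda}T^{-1})\,dT .$$

Now $A_{\omega,\lambda}^\dagger=\rho^{-1/2}A_{\Theta\omega,\lambda}\,\rho^{1/2}$, and we may rescale $\rho$ here to have determinant one. Haar measure on $G$ is bi-invariant and is preserved by $T\mapsto(T^\dagger)^{-1}$. So replacing $F(A)$ by $F(A^\dagger)$ replaces $\bar F(\omega,\lambda)$ by $\bar F(\Theta\omega,\lambda)$, while the left side is unchanged.

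By the polar decomposition of $T$, every non-negative $SU(N)$-invariant function occurs as $\bar F$. Since $\Theta$ commutes with $SU(N)$, it follows that $\Theta$ preserves $D\,d\omega$. Finally, $D\circ\Theta=D$ because $\hat{\mathcal L}$ is similar to $\mathcal L^\dagger$. ∎

**Proof of Theorem 3.** Put $\mathcal L(x)=\sum_\ell K_\ell xK_\ell^\dagger-x$. The manifold of isometries is connected and real analytic. The two non-vanishing conditions hold for a mixture of two unitaries with trivial commutant, so they hold almost surely.

Let $\mathcal T$ be the space of all $r$-tuples of matrices, with $\kappa=\sum_\ell A_\ell^\dagger A_\ell$ and $A_{K,\lambda}=e^\lambda K$. In polar coordinates $A=K\kappa^{1/2}$, Lebesgue measure is $c(\det\kappa)^{(r-1)N}d\kappa\,dK$, where $dK$ is Haar measure. Equation (A.1) becomes
$$\kappa(TA_{K,\lambda}T^{-1})=e^{2\lambda}\big(1+(T^\dagger)^{-1}\mathcal L^\dagger(T^\dagger T)T^{-1}\big).$$
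The preceding proof applies, with an additional factor depending only on $\lambda$. ∎

## Appendix B. Steady state

**Lemma 6.** *There is $c_0>0$ such that, overwhelmingly, $\|W_\ell\|\le3$ for all $\ell$ and $\sum_\ell|[W_\ell,x]|_2^2\ge3c_0|x^\circ|_2^2$ for all Hermitian $x$.*

*Proof.* The norm bound is standard. For the second bound we use edge expansion, as in [14]. Up to a scalar matrix, $W_1=A+iB$ with independent, rescaled GUE matrices $A,B$.

For a projection $P$ of rank $k\le N/2$, put $n=2k(N-k)$ and
$$q(P)=\operatorname{Tr}|(1-P)AP|^2+\operatorname{Tr}|(1-P)BP|^2 .$$
Then $2Nq(P)$ is a sum of $n$ standard exponential variables, so $\mathbb P(q(P)\le C\eta^2k)\le(C'\eta^2)^n$. These projections have an $\eta$-net in operator norm of size $(C/\eta)^n$ [15]. Passing to the net changes $\sqrt q$ by $O(\eta\sqrt k)$. For small fixed $\eta$, a union bound shows that overwhelmingly $q(P)\ge\eta^2k$ for all $k$ and $P$.

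In an eigenbasis of $x$, the graph with weights $|A_{ij}|^2+|B_{ij}|^2$ therefore has bounded degrees and edge expansion at least $\eta^2$. Cheeger's inequality gives the required lower bound on $|[A,x]|_2^2+|[B,x]|_2^2=|[W_1,x]|_2^2$. ∎

Call $W$ *regular* if these bounds hold with $4$ and $c_0$ in place of $3$ and $3c_0$. Overwhelmingly, every tuple within a small fixed operator-norm distance of $W$ is regular. Below, $\mathcal L^{-1}$ acts on traceless Hermitian matrices.

**Lemma 7.** *Fix $b,p$. Let $W$ be regular and $H,\gamma$ arbitrary. Suppose that $\tau(\rho_1)=1$, $b^{-1}\le\rho_1\le b$ and $\|\mathcal L\rho_1\|\le\eta\le\eta_0(b,p)$. Then $\omega\in\Omega_0$ and, with $C=C(b,p)$,*
$$|\mathcal L^{-1}x|_2\le C|x|_2,\qquad|\rho-\rho_1|_2\le C\eta,\qquad|\rho^{\pm1}|_p\le C .$$
*If also $\eta\log N\le1$, then $\|\rho-\rho_1\|\le C\eta\log N$.*

*Proof.* For Hermitian $x$, put $x_t=e^{t\mathcal L^\dagger}x$, $z=x_t-\tau(\rho_1x_t)$ and $V=\tau(\rho_1z^2)$. Then $b^{-1}|x_t^\circ|_2^2\le V\le b|x_t^\circ|_2^2$. The identity $\mathcal L^\dagger(z^2)-\{z,\mathcal L^\dagger z\}=\sum_\ell[z,W_\ell]^\dagger[z,W_\ell]$ gives
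$$V'=\tau(z^2\mathcal L\rho_1)-\sum_\ell\tau\big(\rho_1[z,W_\ell]^\dagger[z,W_\ell]\big)\le(\eta b-c_0b^{-2})V .$$
By duality, $e^{t\mathcal L}$ has $|\cdot|_2$-norm at most $be^{-ct}$ on traceless Hermitian matrices, with $c=c(b)>0$. This proves uniqueness and the first two bounds. It also gives $|\rho-e^{t\mathcal L}\rho_1|_2\le C\eta e^{-ct}$.

Since $\pm\mathcal L\rho_1\le\eta b\rho_1$, positivity of the semigroup gives
$$e^{-\eta bt}\rho_1\le e^{t\mathcal L}\rho_1\le e^{\eta bt}\rho_1 .$$
By the Hoffman–Wielandt inequality, the fraction of eigenvalues of $\rho$ outside $[e^{-\eta bt}/2b,\,2be^{\eta bt}]$ is at most $Ce^{-2(c-\eta b)t}$. For small $\eta$ this proves invertibility and the moment bounds. The last claim follows by taking $t=c^{-1}\log N$ and using $\|x\|\le\sqrt N|x|_2$. ∎

At weak dissipation we construct $\rho_1$ from the map
$$S(x)=\Big(1+\frac i\gamma[H,\cdot]\Big)^{-1}x=\int_0^\infty e^{-t}e^{-itH/\gamma}xe^{itH/\gamma}dt,$$
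which is a contraction in all our norms. With $X=\mathcal D(1)=\Gamma'-\Gamma$, we have
$$\mathcal L(1+SX)=(1+\mathcal D)SX.\tag{B.1}$$

**Lemma 8.** *For $\gamma\le1$ and $\delta>0$, overwhelmingly $\|SX\|\le C\sqrt\gamma+N^{-1/2+\delta}$.*

*Proof.* Let $E_i$ be the eigenvalues of $H$. In its eigenbasis, $S$ multiplies entries by numbers $S_{ij}$ with $|S_{ij}|^2=\gamma^2/(\gamma^2+(E_i-E_j)^2)$. By the local semicircle law [16], overwhelmingly every interval $I$ contains at most $CN|I|+N^\delta$ eigenvalues. Hence
$$\max_i\sum_j|S_{ij}|^2\le C(N\gamma+N^\delta).\tag{B.2}$$

Write $W_\ell=A_\ell+iB_\ell$, so that $X=-2i\sum_\ell[A_\ell,B_\ell]$. Condition on $H$ and on the $B_\ell$, with $\|B_\ell\|\le3$. Then $X$ is centred Gaussian, with covariance at most a constant times that of a GUE matrix $H'$ normalised as in (2). Jensen's inequality gives $\mathbb E\|SX\|\le C\,\mathbb E\|SH'\|$.

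A Hermitian matrix with independent centred Gaussian entries of variances $b_{ij}^2$ has expected norm at most $C\max_i(\sum_jb_{ij}^2)^{1/2}+C\max_{ij} b_{ij}\sqrt{\log N}$ [17]. Apply this to $SH'$ using (B.2), and then use Gaussian concentration. ∎

## Appendix C. Weak dissipation

Here $\gamma\le N^{-c}$ for a fixed $c\in(0,1)$, and $\epsilon=(\gamma+1/N)^{1/2}$. By (B.1) and Lemmas 7 and 8, $\|\rho-1\|\prec\epsilon$. In particular, overwhelmingly $|Y|\le CN$, so $\Xi\to0$ if $\gamma\le N^{-2}$. We may therefore assume $\gamma\ge N^{-2}$.

Write $Y=NF(W,\rho)$ and $Y_0=NF(W,1)$, where
$$F(W,\rho)=\tau\big((\rho^{-1}\Phi(\rho))^2\big)-\tau(\Gamma^2).$$
Let $F_W(n)$ and $\mathcal A(n)$ be the derivatives of $F$ and $\mathcal D(\rho)$ in the direction $\delta W=n$ at fixed $\rho$. Let $B$ be the gradient of $F$ in $\rho$ with respect to $\tau$. Differentiating $\mathcal L\rho=0$ gives
$$N^{-1}\delta Y=F_W(\delta W)-\tau\Big(B\,\mathcal L^{-1}\big(\mathcal A(\delta W)-i\gamma^{-1}[\delta H,\rho]\big)\Big).\tag{C.1}$$

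**Lemma 9.** *There are deterministic $m(\gamma)=O(N)$, continuous in $\gamma$ for each $N$, such that $(Y-Y_0-m)/(N^\delta\epsilon)\to0$ in probability for every $\delta>0$, uniformly in $\gamma$.*

*Proof.* Put $R=Y-Y_0$. We have $\|B-B_0\|\le C\|\rho-1\|$, where $B_0=2(\Phi^\dagger(\Gamma')-\Gamma'^2)$ is traceless. We also have the identity $\mathcal L^{-1}=S\big((1+\mathcal D)\mathcal L^{-1}-1\big)$. On the set $\mathcal G$ where $W$ is regular and $\|SX\|\le N^{-c/4}$, equation (C.1) therefore yields
$$|\delta R|\le CN\big(|S^\dagger B_0|_2+\|\rho-1\|\big)\big(|\delta W|_2+\gamma^{-1}|[\delta H,\rho]|_2\big).\tag{C.2}$$

By unitary invariance we may take $H=\operatorname{diag}(E)$ with $E_1<\dots<E_N$. The entries of $B_0$ have mean zero, so they are $\prec N^{-1/2}$ by Gaussian concentration. Then (B.2) gives $|S^\dagger B_0|_2\prec\epsilon$.

For fixed $E$, the identity
$$\rho(W)-\rho(W')=-\mathcal L_W^{-1}(\mathcal D_W-\mathcal D_{W'})\rho(W')$$
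shows that $W\mapsto\mathcal D(\rho)$ is $C$-Lipschitz on $\mathcal G$ in Hilbert–Schmidt norm. Conjugation by diagonal unitaries preserves $\mathcal G$, so $\mathcal D(\rho)_{ij}$ has a symmetric law there when $i\ne j$. Concentration for a Lipschitz extension gives $\mathcal D(\rho)_{ij}\prec N^{-1/2}$. Stationarity reads $i(E_i-E_j)\rho_{ij}=\gamma\mathcal D(\rho)_{ij}$. Thus, simultaneously for all diagonal $\delta H$,
$$\gamma^{-2}|[\delta H,\rho]|_2^2\prec N^{-2}\sum_{i\ne j}\frac{(\delta E_i-\delta E_j)^2}{(E_i-E_j)^2}.$$

The law of $(E,W)$ has a density $e^{-\mathcal E}$ on a convex domain, with Hessian form
$$\mathcal E''=2N^2\sum_\ell|\delta W_\ell|_2^2+N\sum_i\delta E_i^2+\sum_{i\ne j}\frac{(\delta E_i-\delta E_j)^2}{(E_i-E_j)^2}.$$
We have shown that $|\delta R|^2\prec\epsilon^2\mathcal E''$, uniformly over directions.

Let $\chi$ be a product of piecewise linear cutoffs in $\max_\ell\|W_\ell\|$, in the expansion constant of Lemma 6, and in $\|SX\|$. Choose it to be supported in $\mathcal G$ and overwhelmingly equal to one. Since $\gamma\ge N^{-2}$, the gradient of $\chi R$ is everywhere bounded by a power of $N$. The Brascamp–Lieb inequality [18],
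$$\operatorname{Var}f\le\mathbb E\langle\nabla f,(\mathcal E'')^{-1}\nabla f\rangle,$$
now gives $\operatorname{Var}(\chi R)\le N^\delta\epsilon^2$ for large $N$. Take $m=\mathbb E\chi R$. ∎

**Lemma 10.** *$Y_0$ converges in law to a centred Gaussian of variance $v$.*

*Proof.* With $x_\ell=W_\ell^\dagger W_\ell-1$ and $x_\ell'=W_\ell W_\ell^\dagger-1$,
$$Y_0=2\sum_{k<\ell}\big(\operatorname{Tr}x_k'x_\ell'-\operatorname{Tr}x_kx_\ell\big).$$
Its mean vanishes by the symmetry $W\leftrightarrow W^\dagger$.

By second-order freeness of independent unitarily invariant ensembles [19], these traces are asymptotically jointly Gaussian, and different pairs $k<\ell$ are uncorrelated. For $y,z\in\{x,x'\}$, the covariance of $\operatorname{Tr}y_ky_\ell$ and $\operatorname{Tr}z_kz_\ell$ tends to $\lim\tau(y_kz_k)\tau(y_\ell z_\ell)$. This limit is $1$ if $y=z$ and $0$ otherwise. The variance is therefore $4\cdot2\cdot\binom r2=v$. ∎

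**Proof of Theorem 4(i) and Theorem 5.** In both cases $s^2v$ is bounded and $s\epsilon N^\delta\to0$ for some $\delta>0$. The same holds at any smaller value of $\gamma$. At all these values, Lemma 9 gives
$$\Xi=sY_0+\tfrac12s^2v+\alpha(\gamma)+o(1),\qquad\alpha=sm-\tfrac12s^2v,$$
in probability. The function $\alpha$ is continuous, and $\alpha(N^{-2})\to0$.

Suppose that $|\alpha(\gamma)|\ge\eta>0$ along a subsequence. By continuity we can decrease $\gamma$ until $|\alpha|=\eta$. Along a further subsequence, Lemma 10 shows that $\Xi$ tends to a possibly degenerate Gaussian whose mean differs by $\eta$ from half its variance.

However, (5) passes to the limit for continuous, compactly supported $f$. It forces the mean of a Gaussian to equal half its variance. Hence $\alpha\to0$, which identifies the limit law of $\Xi$. The limit of $d_N=\mathbb E(1-e^{-\Xi})_+$ follows. ∎

**Proof of Theorem 4(iii).** Now $s\to\infty$ and $s/N=\gamma^2/8\le\epsilon$. Choose a smooth function $\varphi$ that equals $x^2$ on $[0,20r]$ and is constant for large $x$. Define $\tilde{\mathbb P}\propto e^{s\operatorname{Tr}\varphi(\Gamma)}\mathbb P$. By Corollary 2, the restriction of $\tilde{\mathbb P}$ to
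$$\mathcal O=\{\|\Gamma\|\le20r,\ \|\hat\Gamma\|\le20r\}$$
is $\Theta$-invariant. Since $Y\circ\Theta=-Y$, the law of $Y$ on $\mathcal O$ is symmetric.

We couple $\mathbb P$ and $\tilde{\mathbb P}$ using the same $H$ and stationary Langevin dynamics driven by one Brownian motion $\mathsf B$, in the spirit of [20]:
$$dW=-W\,dt+N^{-1/2}d\mathsf B,\qquad d\tilde W=\Big(-\tilde W+\frac sN\big(\tilde W\varphi'(\tilde\Gamma)\big)^\circ\Big)dt+N^{-1/2}d\mathsf B .$$
The map $W\mapsto W\varphi'(\Gamma)$ is bounded in operator norm and Lipschitz in Hilbert–Schmidt norm. Both equations are therefore contracting, and a jointly stationary solution exists. It satisfies $\|\tilde W-W\|\le Cs/N$. At time zero,
$$\tilde W-W=\frac sN\int_0^\infty e^{-t}\big(W\varphi'(\Gamma)\big)^\circ_{-t}\,dt+O(s^2/N^2)\quad\text{in }|\cdot|_2 .$$

The gradient of $Y_0$ in $W_\ell$ is $4(\Gamma'W_\ell-W_\ell\Gamma)$. Summing over the five non-crossing pairings of six letters gives, in probability,
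$$\tau\big[(\Gamma'W_\ell-W_\ell\Gamma)^\dagger(W_\ell\Gamma)_{-t}\big]\to\big((r+1)^2e^{-t}+e^{-3t}\big)-\big((r+1)^2e^{-t}+re^{-3t}\big).$$
Overwhelmingly $\varphi'(\Gamma)=2\Gamma$, and $\tau(W_\ell\Gamma)\to0$. Hence
$$\frac{Y_0(\tilde W)-Y_0(W)}s\to-8r(r-1)\int_0^\infty e^{-4t}dt=-\frac v2 .$$

The bounds $\|SX\|\prec\epsilon$ and $|S^\dagger B_0|_2\prec\epsilon$ persist on the segment from $W$ to $\tilde W$, because $S$ is a contraction. Thus $\tilde{\mathbb P}(\mathcal O)\to1$, and (C.2) gives $R(\tilde W)-R(W)\prec s\epsilon$.

By Lemmas 9 and 10, $Y=m-sv/2+o(s)$ in $\tilde{\mathbb P}$-probability. Symmetry forces $m=sv/2+o(s)$. Under $\mathbb P$, therefore, $\Xi=(1+o(1))u^2/2$, as claimed. ∎

## Appendix D. Finite and strong dissipation

Let $r\ge2$. Let $h$ be semicircular and $w_1,\dots,w_r$ circular, all free, in a $C^*$-algebra with a faithful trace $\tau$. Traces and operator norms of polynomials in $H,W,W^\dagger$ converge in probability to their values at $(h,w)$ [21]. We keep the symbols $Q,\Gamma,\Phi,\mathcal L$ for the limiting objects. Multiplying any subset of the $w_\ell$ on the left by a free Haar unitary preserves the joint law.

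**Lemma 11.** *For $\gamma\in(0,\infty]$ there is a positive invertible $\rho_*\in C^*(h,w)$ with $\tau(\rho_*)=1$ and $\mathcal L\rho_*=0$. It is invariant under $w\mapsto e^{i\phi}w$, and $\Phi(\rho_*)$ is free from $\Gamma$.*

*Proof.* Since $\Gamma\ge(\sqrt r-1)^2$, the map $\mathcal R(x)=\int_0^\infty e^{tQ}xe^{tQ^\dagger}dt$ is bounded. Put $\sigma_0=1$ and $\sigma_{n+1}=\Phi\mathcal R(\sigma_n)$. If $\sigma_n\to\sigma$ in norm, then $\mathcal R(\sigma)$ is stationary and phase invariant.

*Convergence.* Realise $w_\ell=Uw_\ell'$, with $U$ a Haar unitary free from $\mathfrak A=C^*(h,w')$. Note that $Q\in\mathfrak A$. We have $\Phi\mathcal R(x)=U\Lambda(x)U^\dagger$, where $\Lambda(x)=\int axa^\dagger$. Here $a$ runs over the elements $w'_\ell e^{tQ}$ of $\mathfrak A$, and $\int a^\dagger a=1$. All the $\sigma_n$ have trace one. They lie in the algebra $\mathfrak B$ generated by $U^k\mathfrak AU^{-k}$, $k\ge1$, which is free from $\mathfrak A$.

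We use the standard decomposition behind free Khintchine inequalities [22]. Write $L^2(\mathfrak A*\mathfrak B)=L^2(\mathfrak A)\otimes\mathcal H$, with $\mathfrak A$ acting on the first factor. Let $e$ project that factor onto the vector $1$, and let $P\le e$ project onto reduced words beginning in $\mathfrak B$. For $x\in\mathfrak B$,
$$(1-P)x(1-P)=\tau(x)(1-P),\qquad\|x^\circ(1-P)\|=|x^\circ|_2.\tag{D.1}$$

On $L^2(\mathfrak A)$, the operator $\Lambda(e)=\int|a\rangle\langle a|$ has trace one and rank greater than one. Its Hilbert–Schmidt norm $\vartheta$ is therefore less than one. For centred self-adjoint $x\in\mathfrak B$,
$$|\Lambda x|_2=\vartheta|x|_2,\qquad\|\Lambda x\|\le\vartheta\|x\|+2\|\Lambda(1)\|\,|x|_2 .$$
The equality follows from freeness. The inequality follows from (D.1) and $\|\Lambda(PxP)\|\le\|x\|\,\|\Lambda(e)\|$. Applied to $\sigma_{n+1}-\sigma_n$, these bounds prove convergence in norm.

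*Invertibility.* Let $p$ and $q$ be the support projections of $\sigma$ and $\mathcal R(\sigma)$. Then $(1-q)e^{tQ}p=0$ for all $t\ge0$, so $p\le q$. Since $\sigma\ge w_1\mathcal R(\sigma)w_1^\dagger$ and $w_1$ is injective, $\tau(p)\ge\tau(q)$. Thus $p=q$, and by freeness
$$0=|(1-p)Qp|_2^2=\tau(p)(1-\tau(p))|Q^\circ|_2^2 .$$
So $p=1$.

Put $\alpha_\eta=1/\tau((\sigma+\eta)^{-1})$. Because $\sigma$ has no kernel, $\alpha_\eta/\eta\to\infty$ as $\eta\downarrow0$. Applying (D.1) to $(\sigma+\eta)^{-1}$ gives $\sigma+\eta\ge\alpha_\eta(1-P)$. Hence
$$\mathcal R(\sigma)\ge\alpha_\eta\mathcal R(1-e)-\eta\mathcal R(1).$$
On $L^2(\mathfrak A)$, the positive operator $\mathcal R(1-e)$ is a compact perturbation of the invertible operator $\mathcal R(1)$. It is injective because $Q$ is not scalar, so it is invertible. Taking $\eta$ small shows that $\mathcal R(\sigma)$ is invertible. Normalising it gives $\rho_*$. ∎

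**Passage to finite $N$.** It suffices to treat subsequences with $\gamma\to\gamma_*\in[0,\infty]$. If $\gamma_*=0$, set $\rho_*=1$ and $\rho_1=1+SX$. Otherwise, take $\rho_1$ to be a self-adjoint polynomial approximation of $\rho_*$, evaluated at $(H,W)$ and normalised.

In either case there is a fixed $b$ with the following property. For every $\eta>0$ we can choose $\rho_1$ and $\varepsilon>0$ so that, with probability tending to one, Lemma 7 applies at every $W'$ within operator-norm distance $\varepsilon$ of $W$. By interpolation and Hölder's inequality, $\rho(W')^{\pm1}$ is then close to $\rho_1^{\pm1}$ in any prescribed $|\cdot|_p$. Consequently:

> $(*)$ Fix a polynomial in $H,W,W',\rho(W')^{\pm1}$ and their adjoints, and fix a tolerance. For small $\varepsilon$, with probability tending to one, its trace is within that tolerance of its value at $(h,w,w,\rho_*^{\pm1})$, for all such $W'$.

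Moreover, $|\tau(B\mathcal L^{-1}x)|\le K|x|_2$ at all these points, with $K$ depending only on $b$ and $r$.

In particular, $Y/N\to y_*:=F(w,\rho_*)$. If $\gamma_*=0$, then $y_*=0$. If $\gamma_*>0$, the tail bound in (5) gives $y_*\ge0$.

**Lemma 12.** *There is a tuple $n$ of polynomials in $h,w,w^\dagger$, with $\tau(n_\ell)=0$, such that $F_W(n)>K|\mathcal A(n)|_2$ at $(w,\rho_*)$.*

*Proof.* We may ignore the condition $\tau(n_\ell)=0$. Indeed, averaging $e^{-i\phi}n(h,e^{i\phi}w)$ over $\phi$ enforces it, preserves $F_W(n)$ and does not increase $|\mathcal A(n)|_2$.

Suppose no such $n$ exists. By the Riesz representation theorem, there is a self-adjoint $Z\in L^2$ with $F_W(n)=2\tau(Z\mathcal A(n))$ for all $n$. Write $\rho=\rho_*$ and $\sigma=\Phi(\rho)$. Comparing the coefficients of $n_\ell^\dagger$ gives
$$Z_1w_\ell\rho=w_\ell Z_2,\qquad Z_1=\rho^{-1}\sigma\rho^{-1}-Z,\qquad Z_2=\Gamma-\tfrac12\{Z,\rho\}.$$
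It follows that $Z_2\rho^{-1}=\Gamma^{-1}\Phi^\dagger(Z_1)$. With $\Pi_\ell=w_\ell\Gamma^{-1}w_\ell^\dagger$, the product
$$Z_1\Pi_\ell=w_\ell\Gamma^{-1}\Phi^\dagger(Z_1)\Gamma^{-1}w_\ell^\dagger$$
is self-adjoint. So $Z_1$ commutes with every $\Pi_\ell$. Each $\Pi_\ell$ has a Wachter law without atoms [23].

Realise $w_1=Uw_1'$ and $w_\ell=w_\ell'$ for $\ell\ge2$, with $U$ a Haar unitary free from $M=W^*(h,w')$. Then $\Pi_2\in M$ and $\Pi_1\in UMU^\dagger$. We use an argument of Popa [24]. The orthogonal complement of $L^2(M)$ is a sum of bimodules $L^2(M)\otimes L^2(M)$, and no non-zero Hilbert–Schmidt operator commutes with a self-adjoint operator without eigenvalues. Thus a vector commuting with an atomless self-adjoint element of $M$ lies in $L^2(M)$. Therefore
$$Z_1\in L^2(M)\cap UL^2(M)U^\dagger=\mathbb C .$$

Since $\tau(\mathcal A(n))=0$, we may shift $Z$ so that $Z_1=0$, and then $Z_2=0$. This says that $\Gamma=\operatorname{Re}T$, where $T=\sigma\rho^{-1}$. Hence
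$$0\le y_*=\tau(T^2)-\tau(\Gamma^2)=-\tau\big((\operatorname{Im}T)^2\big).$$
So $\sigma$ and $\rho$ commute, and $\Gamma=\sigma\rho^{-1}$.

If $\gamma_*=0$, this says $\Gamma=\Gamma'$, which is false. Otherwise $\sigma$ commutes with $\Gamma$ and is free from it, so $\sigma$ is scalar. Then $\rho=\sigma\Gamma^{-1}$ and $\sum_\ell\Pi_\ell=1$. This is impossible, because the $\Pi_\ell$ are pairwise free and have positive variances. ∎

**Proof of Theorem 4(ii), (iv).** Write $W=\sqrt{1-t}\,W^0+\sqrt t\,W^1$, with $W^0,W^1$ independent copies of $W$. Scale $n$ so that the two sides in Lemma 12 differ by $2$, and put $n^0=n(H,W^0)^\circ$.

By (C.1) and $(*)$, there is $\varepsilon>0$ such that the following event, depending on $(H,W^0)$, has probability tending to one: $\|n^0\|\le C$, and the derivative of $Y$ along $n^0$ is at least $N$ throughout the $\varepsilon$-neighbourhood of $W^0$. Set $n^0=0$ off this event. Fix $t>0$ so small that $\|W-W^0\|\le\varepsilon/2$ overwhelmingly.

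Let $\kappa=\theta\min(\gamma^2,1)$ with $\theta$ small, and let $\mathbb P'$ be the law of $(H,W-\kappa n^0)$. With probability tending to one, this shift lowers $Y$ by at least $\kappa N$. For the event $\mathcal B=\{Y\le-\kappa N/2\}$, we thus have
$$\mathbb P(Y\le\kappa N/2)\le\mathbb P'(\mathcal B)+o(1).$$

Given $(H,W^0)$, the shift translates the Gaussian $W^1$. Hence the relative entropy satisfies $\operatorname{KL}(\mathbb P'\|\mathbb P)\le CN^2\kappa^2$, with $C$ independent of $\theta$. On the other hand, (5) gives $\mathbb P(\mathcal B)\le e^{-N^2\gamma^2\kappa/16}$. The entropy inequality
$$\mathbb P'(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}\le\operatorname{KL}(\mathbb P'\|\mathbb P)+\log2$$
now yields
$$\mathbb P(Y\le\kappa N/2)\le\frac{16(CN^2\kappa^2+\log2)}{N^2\gamma^2\kappa}+o(1)\le16C\theta+o(1),$$
where we used $u\to\infty$. Since $\Xi=N\gamma^2Y/8$, this proves (ii).

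If $\gamma_*>0$, the same bound shows that $y_*>0$. Then (iv) holds with the constant $y_*/(8r)$. ∎
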